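# Bias and the Best Rate of Normal Approximation, with Application to Integrated Squared Density Derivatives

Claude

*Autonomous unpublished manuscript*

AMS 2020 subject classification: primary 62G20, secondary 62B15, 62E17, 62G05.

Key words and phrases: Berry–Esseen rate, bias, comparison of experiments, integrated squared derivative, randomized estimator.

**Abstract:** How close to normal can a Studentized estimator be made, if the estimator may be chosen freely? We answer this, up to logarithmic factors and with randomization allowed, for any bounded real parameter of any dominated model for independent, identically distributed data. For standard errors of order $n^{-\rho}$, $0<\rho\le 1/2$, a uniform error $n^{-\gamma}$ is attainable if and only if some estimator of that precision, with light enough tails, has bias $n^{-\rho-\gamma}$. This in turn is equivalent to a family of testing inequalities for pairs of priors. Pairs of points suffice for affine parameters of convex models. When $\rho=1/2$ the accuracy costs nothing in asymptotic variance. The criterion yields the exact best exponent $\gamma$ for $\int (f^{(m)})^2$ on the real line, under Hölder smoothness $p>2m$ and no tail condition.

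## 1. Introduction

Hall and Marron (1987) estimated $\theta_m=\int (f^{(m)})^2$ by deleting the diagonal terms from a kernel estimator. They obtained the root-$n$ rate for smoothness $p>3m+\frac12$, and asked whether their rates were best possible. Bickel and Ritov (1988) lowered the threshold to $2m+\frac14$ when the Hölder modulus is square integrable. Interest in $\theta_m$ came from rank-based inference, and from the sampling fluctuations of plug-in bandwidths. To assess such fluctuations one needs the distribution of the estimator as well as its rate.

The usual approach fixes an estimator and develops its Edgeworth expansion. Bias, skewness and the error of Studentization all appear there, and the expansion does not say which of them another estimator could avoid. We show that, in an arbitrary dominated model and up to logarithms, all can be avoided except bias. The best uniform rate of normal approximation equals the smallest standardized bias of a light-tailed estimator. It follows that the two-prior method for lower bounds always finds this rate. The main device is the deletion of diagonals, applied to a moment generating function instead of a quadratic form.

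Section 2 describes this device, and a variable-bandwidth version of the estimators of Hall and Marron. Section 3 states the general results and gives the exact exponent for $\theta_m$ under their Hölder condition, with nothing assumed about tails. Section 4 discusses consequences, earlier work and limitations. The appendix contains the proofs.

## 2. The Estimators

Let $X_1,\dots,X_n$ be independent with law $P\in\mathcal P$, and let $\theta=\theta(P)$ be real. Estimators may use independent randomization. All order symbols are uniform in $P$, and $\tilde O(a_n)$ means $O(a_n\log^C n)$ for some constant $C$. Write $\Phi$ for the standard normal distribution function, $\phi_s$ for the $N(0,s^2)$ density, and $d_{TV}$ for total variation distance. To *clip* a number to an interval is to move it to the nearest point of the interval.

Let $Y_1,Y_2,\dots$ be independent and identically distributed with mean $\mu$. Let $N$ be an independent Poisson variable with mean $k$, and put $a_i=k^{-1/2}Y_i$. Expand $\exp(z\sum_{i\le N}a_i)$ and delete every term in which an index is repeated. What remains is $\prod_{i\le N}(1+za_i)$, and

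$$E\prod_{i\le N}(1+za_i)=\exp(zk^{1/2}\mu). \tag{2.1}$$

The law of $Y_1$ enters only through its mean. So the function

$$\Gamma(w)=\prod_{i\le N}\Big(1-a_i\frac{d}{dw}\Big)\phi_s(w),$$

which integrates to one, should be unbiased for the $N(k^{1/2}\mu,s^2)$ density. It takes negative values, but we shall see that these are negligible when $s^2$ slightly exceeds $EY_1^2$. Given $\delta>0$, define

$$W=\begin{cases}\text{a draw from the density }\Gamma_+/\int\Gamma_+, & N\le(1+\delta)k,\\ 0,&\text{otherwise.}\end{cases} \tag{2.2}$$

This can be applied to any estimator sequence with rate $n^{-\rho}$. Let $R_n$ be a positive power of $\log n$, and let $k$ be the integer part of a sufficiently high power of $\log n$. Put $\delta=1/\log n$ and $k_0=\lceil\delta k\rceil$. Split the sample into $k+4k_0$ blocks of size $r=\lfloor n/(k+4k_0)\rfloor$. Let $T_i$ be the estimate from block $i$, and let $Y_i(t)$ be $r^\rho(T_i-t)$ clipped to $[-2R_r,2R_r]$. From three separate groups of $k_0$ blocks compute, in turn,

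$$t_0=\operatorname{median}T_i,\qquad t_1=t_0+r^{-\rho}\operatorname{mean}Y_i(t_0),\qquad s^2=3\delta+\operatorname{mean}Y_i(t_1)^2 .$$

Construct $W$ from the remaining $Y_i(t_1)$, and put

$$\theta^*=t_1+r^{-\rho}k^{-1/2}W,\qquad s^*=r^{-\rho}k^{-1/2}s. \tag{2.3}$$

We now describe the input to (2.3) in the case of $\theta_m$. Write $p=\ell+\alpha$, with $\ell$ an integer and $0<\alpha\le1$. Let $\mathcal F$ be the class of all densities on the line with

$$|f^{(\ell)}(x)-f^{(\ell)}(y)|\le M|x-y|^\alpha ,$$

and let $\mathcal F_0$ consist of those supported in $[0,1]$. Take a smooth symmetric kernel $K$ of order greater than $p$, supported in $[-\frac12,\frac12]$. Put $\bar K=2K-K*K$, which corresponds to twice the second estimator of Hall and Marron minus their first. For any function $g$ let $g_h=h^{-1}g(\cdot/h)$.

The bandwidth should be smaller where $f$ is small. Reserve $n_0=\lfloor n/\log n\rfloor$ observations as a pilot sample. Put $b_l=2^{-l}$, and let $L$ be the largest integer with $n_0b_L^{p+1}\ge\log^2n$. For integer $c$, call the interval $(b_l(c-1),b_l(c+1))$ *light* if it holds at most $n_0b_l^{p+1}$ pilot points, and *heavy* otherwise. Take a smooth $\xi\ge0$, supported in $(-1,1)$, whose integer translates sum to one. Define

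$$u_l(x)=\sum_{c\ \mathrm{light}}\xi(x/b_l-c),\qquad h_l=\max\big\{(b_l^p\,n^{-1}\log^3n)^{1/(4m+1)},\ n^{-3/(4m+2)}\big\},$$

$$H(x,y)=(\bar K_{h_0})^{(2m)}(x-y)+\sum_{l=1}^Lu_l(x)\,(\bar K_{h_l}-\bar K_{h_{l-1}})^{(2m)}(x-y).$$

Summing over the other $n_1=n-n_0$ observations, put

$$\hat\theta_m=\frac{(-1)^m}{n_1(n_1-1)}\sum_{i\ne j}H(X_i,X_j). \tag{2.4}$$

For $\mathcal F_0$ we take $L=0$.

## 3. Rates of Convergence

The behaviour of (2.2) is described by:

**Lemma 3.1:** *Suppose $0<\delta\le1\le R$, $|Y_1|\le R$ and $s^2\ge EY_1^2+2\delta$. Then, for absolute constants $C,c>0$,*

$$d_{TV}\{\mathcal L(W),\,N(k^{1/2}\mu,s^2)\}\le C\exp(-ck\delta^3/R^6).$$

No smoothness of the law of $Y_1$ is required. This is what allows the next result to hold without structural assumptions on the model. For a prior $\pi$, write $P^n_\pi=\int P^n\,\pi(dP)$.

**Theorem 3.2:** *Let $\mathcal P$ be dominated by a $\sigma$-finite measure, and let $\theta$ be bounded on $\mathcal P$. Fix $0<\rho\le\frac12$ and $\gamma>0$. The following are equivalent.*

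*(a) There are estimators $\hat\theta_n$ and standard errors $\hat s_n$, with $(\log n)^{-C}\le n^\rho\hat s_n\le C$ for some $C$ and all large $n$, such that*

$$\sup_x\big|P\{(\hat\theta_n-\theta)/\hat s_n\le x\}-\Phi(x)\big|=\tilde O(n^{-\gamma}).$$

*(b) There are estimators $\hat\theta_n$ and a positive power $R_n$ of $\log n$ such that $Z_n=n^\rho(\hat\theta_n-\theta)$ satisfies*

$$P(|Z_n|>R_n)=\tilde O(n^{-\gamma}),\qquad E(Z_n;|Z_n|\le R_n)=\tilde O(n^{-\gamma}),$$

$$v_n(P)\equiv E(Z_n^2;|Z_n|\le R_n)=O(1).$$

*(c) There are estimators $\hat\theta_n$ and a constant $\sigma>0$ such that*

$$d_{TV}\{\mathcal L(\hat\theta_n),\,N(\theta,\sigma^2n^{-2\rho})\}=\tilde O(n^{-\gamma}).$$

*(d) There is a constant $\sigma>0$ such that, uniformly in real $t$ and in finitely supported priors $\pi_0,\pi_1$ on $\mathcal P$,*

$$\int\Phi\{n^\rho(\theta-t)/\sigma\}\,d(\pi_1-\pi_0)\le d_{TV}(P^n_{\pi_0},P^n_{\pi_1})+\tilde O(n^{-\gamma}).$$

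In the root-$n$ case the passage from (b) to (a) preserves asymptotic variance, and the error for symmetric intervals is squared.

**Theorem 3.3:** *Suppose an estimator sequence satisfies (b) with $\rho=\frac12$, and form $\theta^*$ and $s^*$ from it by (2.3). Then*

$$d_{TV}[\mathcal L\{(\theta^*-\theta)/s^*\},\,N(0,1)]=\tilde O(n^{-\gamma}),$$

$$\sup_{x>0}\big|P(|\theta^*-\theta|\le xs^*)-\{2\Phi(x)-1\}\big|=\tilde O(n^{-2\gamma}),$$

*and $ns^{*2}-v_r(P)\to0$ in probability, uniformly in $P$.*

For linear problems the priors in (d) can be dispensed with.

**Theorem 3.4:** *In the setting of Theorem 3.2, let $\mathcal P$ be convex and $\theta$ affine. Then (a)–(d) hold if and only if, for some $C$ and uniformly in $P,Q\in\mathcal P$,*

$$\min\{1,\,n^\rho|\theta(P)-\theta(Q)|\}\le C\,d_{TV}(P^n,Q^n)+\tilde O(n^{-\gamma}). \tag{3.1}$$

We return to $\theta_m$, which is not affine. Put

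$$\kappa=\min\Big\{\frac{2p+1}{(p+1)(4m+1)},\ \frac3{4m+2}\Big\}.$$

The second entry is the smaller only when $m=0$ and $p>1$.

**Theorem 3.5:** *Let $m\ge0$ be an integer, $p>2m$, $\theta=\theta_m$, $\rho=\frac12$ and $\gamma>0$.*

*(i) For $\mathcal F$, with any $M>0$, conditions (a)–(d) hold if and only if*

$$\gamma\le(p-2m)\kappa-\tfrac12 .$$

*(ii) For $\mathcal F_0$, with $M$ sufficiently large, they hold if and only if*

$$\gamma\le\frac{2(p-m)}{4m+1}-\frac12 .$$

*Whenever the stated bound is positive, it is attained by applying (2.3) to (2.4). In that case $ns^{*2}$ converges in probability to the information bound $4\{\int(f^{(2m)})^2f-\theta_m^2\}$.*

## 4. Discussion

**Remark 4.1:** The exponent in Theorem 3.5(i) is positive exactly when

$$p>p_*=\tfrac18\big\{12m-1+(144m^2+104m+17)^{1/2}\big\},$$

and $3m+\frac38<p_*<3m+\frac5{12}$. Thus under the bare Hölder condition, the threshold $3m+\frac12$ of Hall and Marron lies within $\frac18$ of the boundary for polynomially accurate root-$n$ normal approximation, whatever $m$ is. With bounded support that boundary falls to $2m+\frac14$, and $3m+\frac12$ reappears as the boundary for the classical exponent $\gamma=\frac12$.

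The asymptotically optimal bandwidth for a second order kernel is a known decreasing function of $\theta_2$, so confidence limits transfer to it. For $m=2$ we have $p_*\approx6.41$. The exponent $\frac12$ requires $p\ge6.5$ with bounded support, and $p\ge4+\frac32\sqrt{10}\approx8.74$ without.

**Remark 4.2:** Berry–Esseen bounds and Edgeworth expansions for particular kernel-based semiparametric estimators were given by Robinson (1995), Nishiyama and Robinson (2000), and Cattaneo, Farrell, Jansson and Masini (2024). Worst-case coverage error was studied by Hall and Jing (1995) for a mean. Calonico, Cattaneo and Farrell (2022) minimized it within a class of local polynomial intervals. For first order rates for $\int f^2$ and related norms on unbounded domains, see Giné and Nickl (2008) and Goldenshluger and Lepski (2020).

**Remark 4.3:** The closest general results that we know concern first order validity. Klaassen (1987) related asymptotically linear estimation to root-$n$-unbiased estimation of the influence function. Kuchibhotla, Balakrishnan and Wasserman (2022) showed that honest inference is equivalent to vanishing median bias, with no requirement on length. Theorem 3.2 fixes the precision and identifies the rate.

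In the language of Le Cam (1964), (c) bounds the deficiency of the sample with respect to a normal location experiment, while (d) compares the two for testing problems only. Theorem 3.4 is a counterpart, for distributional accuracy, of the two-point theory of Donoho and Liu (1991). Its minimax step follows Polyanskiy and Wu (2019).

**Remark 4.4:** Several ingredients are known. Identity (2.1) is the Poisson estimator of an exponential; see Beskos et al. (2006). The product $\prod(1+ita_i)$ is used in the central limit theorem of McLeish (1974). Lou, Bresler and Pananjady (2024) obtain Markov kernels from signed kernels for certain parametric families. Puchkin and Ulyanov (2021) use randomization to improve chi-squared approximations. The small bias of $2K-K*K$ is studied by Newey, Hsieh and Robins (2004). The prior used for $\mathcal F_0$ is of the kind in Bickel and Ritov (1988).

**Remark 4.5:** The powers of $\log n$ have not been optimized, and (2.3) is not proposed for samples of moderate size. The impossibility statements concern approximation that is uniform over the model, for statistics of the form in (a). They do not cover every kind of confidence set, such as one formed from order statistics.

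## Appendix

Constants $C,c>0$ may change from line to line, and $n$ is large. A probability is called *negligible* if it is $O\{\exp(-c\log^2n)\}$.

**Proof of Lemma 3.1:** First regard the $a_i$ as fixed. Put $V=\sum a_i^2$ and $\tau^2=s^2-V$, and let $|a_i|\le A$. We claim that

$$\tau>0,\quad x\ge1,\quad 13xAs^2\le\tau^3\quad\Longrightarrow\quad\int\Gamma_-\le2e^{-x^2/4}. \tag{A.1}$$

The Laplace transform of $\Gamma$ is $\Psi(z)=\int e^{zw}\Gamma(w)dw=e^{s^2z^2/2}\prod(1+za_i)$. For real $|\lambda|\le\Lambda\equiv x/\tau$ put

$$c_i=\frac{a_i}{1+\lambda a_i},\qquad w_\lambda=s^2\lambda+\sum c_i,\qquad\tau_\lambda^2=s^2-\sum c_i^2 .$$

The last two are the first and second derivatives of $\log\Psi(\lambda)$. Since $\Lambda A\le\tau^2/(13s^2)$, we have $|c_i|\le2|a_i|$ and $c_i^2\le(1+6\Lambda A)a_i^2$. Hence $\tau_\lambda^2\ge\tau^2/2$. Inversion along the line $\operatorname{Re}z=\lambda$ gives

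$$\Gamma(w)=\frac{\Psi(\lambda)e^{-\lambda w}}{2\pi}\int e^{it(w_\lambda-w)}e^{-\tau_\lambda^2t^2/2}\prod_j\chi(tc_j)\,dt, \tag{A.2}$$

where $\chi(y)=(1+iy)e^{-iy-y^2/2}$.

Now $|\chi|\le1$ and $|\chi'(y)|\le y^2$, so the product in (A.2) differs from 1 by at most $8AV|t|^3/3$. At $w=w_\lambda$ the integral, which is real, is therefore at least

$$\frac{(2\pi)^{1/2}}{\tau_\lambda}\Big(1-\frac{8AV}{3}\cdot\frac{1.6}{\tau_\lambda^3}\Big)>0 .$$

Thus $\Gamma>0$ on $[w_{-\Lambda},w_\Lambda]$. Taking $\lambda=\Lambda$ in (A.2),

$$\int_{w_\Lambda}^\infty|\Gamma|\le\frac{\Psi(\Lambda)e^{-\Lambda w_\Lambda}}{\pi^{1/2}\tau\Lambda}\le e^{-x^2/4},$$

because $\log\Psi(0)=0$ and $(\log\Psi)''\ge\tau^2/2$. The left tail is treated in the same way, and (A.1) follows.

Now let the $a_i$ be random, and put $v=EY_1^2$ and $u=R^2/\delta\ge1$. For $z=\lambda+it$, the Poisson generating function gives

$$E|\Psi(z)|^2=\exp\{2\lambda k^{1/2}\mu+(s^2+v)\lambda^2-(s^2-v)t^2\}.$$

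Apply Plancherel's identity at $\lambda=\pm1/s$, and then the Cauchy–Schwarz inequality with weight $\exp(2|w-k^{1/2}\mu|/s)$. This yields

$$E\|\Gamma\|_1^2\le5s(s^2-v)^{-1/2}\le7u^{1/2}. \tag{A.3}$$

By (2.1) and Fubini's theorem, $E\Gamma$ is the $N(k^{1/2}\mu,s^2)$ density.

Let $G=\{N\le(1+\delta)k,\ V\le v+\delta\}$. Bernstein's inequality for Poisson sums gives $P(G^c)\le2\exp(-ck/u^2)$. On $G$ we have $\tau^2\ge\delta$ and $\tau^3/s^2\ge\delta^{3/2}/(3R^2)$. So (A.1) applies with $A=Rk^{-1/2}$ and $x=(k/u^3)^{1/2}/39$. We may assume $x\ge1$, since otherwise the lemma is trivial.

The $L^1$ distance from $\Gamma$ to $\Gamma_+/\int\Gamma_+$ is $2\int\Gamma_-$. Hence the distance in the lemma is at most

$$4e^{-x^2/4}+P(G^c)+\{7u^{1/2}P(G^c)\}^{1/2}.$$

Since $k/u^2\ge\frac12(k/u^3+u)$, this is at most $C\exp(-ck/u^3)$. ∎

**Proof of Theorem 3.3, and of (b) ⇒ (c):** Allow any $\rho\le\frac12$, and put $d(t)=r^\rho(\theta-t)$. If $|d(t)|\le R_r$, then $Y_i(t)=Z_r+d(t)$ on the event $|Z_r|\le R_r$. So (b) gives

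$$EY_i(t)=d(t)+\tilde O(n^{-\gamma}),\qquad EY_i(t)^2=v_r+d(t)^2+\tilde O(n^{-\gamma}).$$

Apply Hoeffding's inequality to the three preliminary groups in turn. If $k$ is a high enough power of $\log n$, then outside an event of negligible probability,

$$|d(t_0)|\le R_r,\qquad|d(t_1)|\le\delta,\qquad2\delta\le s^2-E\{Y_i(t_1)^2\mid t_1\}\le4\delta .$$

Condition on such an outcome. By Lemma 3.1, the law of

$$(\theta^*-\theta)/s^*=\{W-k^{1/2}d(t_1)\}/s$$

is within a negligible distance of $N(\beta,1)$, where $\beta=\tilde O(n^{-\gamma})$. This law is within $|\beta|$ of $N(0,1)$ in total variation. Its mass on $[-x,x]$ is $2\Phi(x)-1+O(\beta^2)$, uniformly in $x$. Also $s^2=v_r+o(1)$ and $rk/n\to1$. Theorem 3.3 follows.

For (c), use instead the nonrandom value $s=\sigma(r/n)^\rho k^{1/2}$, so that $s^*=\sigma n^{-\rho}$. Since $\rho\le\frac12$, we have $s\ge\sigma\{1+o(1)\}$. Lemma 3.1 therefore applies if $\sigma$ is a large enough constant. ∎

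**Proof of Theorem 3.2:** Clearly (c) implies (a). It also implies (d), by considering the event $\{\hat\theta_n>t\}$. It remains to derive (b) from each of (a) and (d). For this it suffices to find an estimator, with standardized error $Z_n$, and an event $G$ such that

$$P(G^c)=\tilde O(n^{-\gamma}),\quad |Z_n|=\tilde O(1)\text{ on }G,\quad E(Z_n;G)=\tilde O(n^{-\gamma}),\quad E(Z_n^2;G)=O(1). \tag{A.4}$$

*(a) ⇒ (b).* Let $t$ be the estimate in (a) computed from half the sample, and put $G=\{n^\rho|t-\theta|\le\log n\}$. Then

$$P(n^\rho|t-\theta|>x)\le2\Phi(-cx)+\tilde O(n^{-\gamma}),$$

so $P(G^c)=\tilde O(n^{-\gamma})$ and $E\{n^{2\rho}(t-\theta)^2;G\}=O(1)$. Condition on $t$, and assume that $G$ occurs.

Put $\Lambda=\log^Cn$, with $C$ as in (a), and $k=\lceil\Lambda\log^2n\rceil$. Divide the other half of the sample into $2k$ blocks of size $r\asymp n/k$. For one block define

$$B=(\Lambda r^\rho\hat s_r)^{-1}\in[(C\Lambda)^{-1},1],\qquad\beta=EB,\qquad d=r^\rho(\theta-t).$$

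Let $A$ be the statistic

$$(\hat\theta_r-t)/\hat s_r=(\hat\theta_r-\theta)/\hat s_r+\Lambda dB,$$

clipped to $[-2\Lambda\log n,2\Lambda\log n]$. There is no clipping when $|\hat\theta_r-\theta|\le\hat s_r\log n$. So (a) and integration by parts give

$$EA=\Lambda d\beta+\tilde O(n^{-\gamma}),\qquad EA^2\le C(1+\Lambda^2d^2\beta).$$

Let $\bar A$ be the mean of $A$ over $k$ blocks. From the other $k$ blocks form

$$S=\sum_{j=0}^{k-1}\prod_{i\le j}(1-B_i),\qquad\text{for which}\qquad ES=\{1-(1-\beta)^k\}/\beta .$$

Here $(1-\beta)^k$ is negligible. Toss coins with success probabilities $B_i$. Then $S$ is the conditional mean, given the $B_i$, of the time of the first success, capped at $k$. That time is unconditionally geometric, so $ES^2\le2/\beta^2$.

Take $t+r^{-\rho}\bar AS/\Lambda$ as the new estimator. By independence, and because $\Lambda\beta\ge c$ and $k\beta\ge1$,

$$E(\bar AS/\Lambda)=d+\tilde O(n^{-\gamma}),\qquad E(\bar AS/\Lambda)^2\le C(d^2+k^{-1}).$$

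The standardized error is $(n/r)^\rho(\bar AS/\Lambda-d)$, and $(n/r)^{2\rho}\le Ck$. This gives (A.4).

*(d) ⇒ (b).* We use the minimax theorem of Fan (1953). Suppose a function is convex and lower semicontinuous in an argument ranging over a compact convex set, and concave in an argument ranging over a convex set. Then the minimum over the first and the supremum over the second may be interchanged.

Put $J=\lceil\log^2n\rceil$ and $k=J^2$, and form $4k$ blocks of size $r\asymp n/k$. Write $F_t(P)=\Phi\{r^\rho(\theta-t)/\sigma\}$. By domination, the tests $\psi$ based on one block form a weak* compact convex set. Apply the minimax theorem to $\int\{F_t(P)-E_P\psi\}\,d(\pi_1-\pi_0)$. By (d), there is a test for which $F_t(P)-E_P\psi$ has oscillation $\tilde O(n^{-\gamma})$ over $\mathcal P$. Adding a constant gives a statistic $U_t$, with range of length at most one, such that

$$EU_t=F_t(P)+\tilde O(n^{-\gamma}).$$

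Cover the range of $\theta$ by a grid of $O(n)$ points with spacing $\sigma r^{-\rho}$. Average each $U_t$ over the first $k$ blocks, and select the $t$ whose average is nearest $\frac12$. Some grid point has $|F_t(P)-\frac12|\le\Phi(\frac12)-\frac12<0.2$. By Hoeffding's inequality, the selected point has $u\equiv F_t(P)\in[\frac14,\frac34]$ except with negligible probability.

Let $\hat u$ be the mean of $U_t$ over the next $k$ blocks, clipped to $[\frac14,\frac34]$. Since $\Phi^{-1}$ is analytic, there is an absolute $\eta>0$ such that, for $|y|<\eta$,

$$\Phi^{-1}(\hat u+y)=\Phi^{-1}(\hat u)+y\sum_{j\ge0}c_j(\hat u)y^j,\qquad|c_j(\hat u)|\le C\eta^{-j}.$$

The event $G=\{u\in[\frac14,\frac34],\ |\hat u-u|\le\eta/4\}$ fails with negligible probability, and $E\{(\hat u-u)^2;G\}=O(k^{-1})$.

Let $D_0$ be the mean of $U_t-\hat u$ over $k$ further blocks. Let $D_1,\dots,D_J$ be its means over $J$ further groups of $J$ blocks, each clipped to $[-\eta/2,\eta/2]$. Given $t$ and $\hat u$, on $G$, every $D_j$ has expectation $u-\hat u+\tilde O(n^{-\gamma})$. Take the estimator

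$$t+\sigma r^{-\rho}\Big\{\Phi^{-1}(\hat u)+D_0\sum_{j=0}^Jc_j(\hat u)D_1\cdots D_j\Big\},$$

and note that $\theta=t+\sigma r^{-\rho}\Phi^{-1}(u)$. The sum is bounded by a constant. The expression in braces has conditional mean $\Phi^{-1}(u)+\tilde O(n^{-\gamma})+O(2^{-J})$. Its conditional mean squared error is at most $C\{(\hat u-u)^2+k^{-1}\}$. Again (A.4) follows. ∎

**Proof of Theorem 3.4:** Point masses in (d), with $t$ the smaller of $\theta(P)$ and $\theta(Q)$, give (3.1).

Conversely, assume (3.1) with constant $C_0\ge1$ and remainder $e_n>0$. Write $Pg=\int g\,dP$. For functions $g$ with $|g|\le4C_0n^{1-\rho}$, and $P,Q,S\in\mathcal P$, define

$$\Delta(g;P,Q,S)=n^\rho\{\theta(P)-\theta(Q)-(P-Q)g\}+e_nn^{2\rho-1}Sg^2 .$$

We show that $\inf_g\Delta\le48C_0^2e_n$ for each triple. Put $D=n^\rho\{\theta(P)-\theta(Q)\}$. If $D\le6e_n$, take $g=0$. Otherwise put

$$u=\min(\tfrac13,D^{-1}),\quad P'=\tfrac13(P+Q+S),\quad Q'=P'-u(P-Q),\quad\lambda=\frac{uD}{4C_0}.$$

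Both $P'$ and $Q'$ lie in $\mathcal P$, and (3.1) gives $d_{TV}(P'^n,Q'^n)\ge2\lambda$. Write $dQ'/dP'=1-\eta$. Let $g_0$ be $\eta/\lambda$ clipped to $[-1,1]$, and put

$$\nu=nP'(g_0\eta)=nP'\min(\eta^2/\lambda,|\eta|).$$

We claim that $\nu\ge\lambda$. Let $\eta_1$ be $\eta1\{|\eta|\le\lambda\}$, centred under $P'$. Since $\lambda\le\frac14$, $Q''=(1-\eta_1)P'$ is a probability measure. We have $d_{TV}(Q'^n,Q''^n)\le\nu$, and Pinsker's inequality gives $d_{TV}(Q''^n,P'^n)\le(\lambda\nu)^{1/2}$. If $\nu<\lambda$ these sum to less than $2\lambda$, a contradiction.

Now take $g=4C_0n^{1-\rho}(\lambda/\nu)g_0$. Then $n^\rho(P-Q)g=D$. Since $S\le3P'$ and $P'g_0^2\le\nu/(n\lambda)$, we also have $Sg^2\le48C_0^2n^{1-2\rho}$. This proves the bound on $\inf_g\Delta$.

The function $\Delta$ is convex and weak* lower semicontinuous in $g$, and affine in the triple. By the minimax theorem a single $g$ gives $\Delta\le48C_0^2e_n$ for all triples. Taking $P=Q$ shows that $Sg^2=O(n^{1-2\rho})$. Dropping the last term shows that $\theta(P)-Pg$ has oscillation $O(e_nn^{-\rho})$. By Bernstein's inequality, the sample mean of $g$, plus a constant, satisfies (b) with $R_n=\log^2n$. ∎

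**Proof of Theorem 3.5:** We verify (b) for (2.4), and then contradict (c) for larger $\gamma$.

*Preliminaries.* Suppose $f\in\mathcal F$ gives mass at most $2b^{p+1}$ to an interval of length $2b$, where $b\le1$. The Taylor polynomial of degree $\ell$ at the centre then has $L^1$ norm $O(b^{p+1})$ on that interval. By equivalence of norms on polynomials,

$$|f^{(j)}|\le Cb^{p-j},\qquad0\le j\le\ell, \tag{A.5}$$

on the concentric interval of length $6b$. With $b=1$, this bounds $f$ and these derivatives everywhere.

Put $F=f^{(2m)}$. Apply Parseval's identity to $\int f\,(\phi_s*F)$ and let $s\to0$. This gives $\theta_m=(-1)^m\int fF$. In particular $\theta_m$ is bounded on $\mathcal F$.

At each level $l\le L$, at most $n$ intervals have mass exceeding $2b_l^{p+1}$, and each of these is light with negligible probability. Condition on a pilot sample for which none is light. By (A.5), Leibniz's rule and bounded overlap, the functions $u_lf$ and $(1-u_l)f$ then have bounded Hölder norms of order $p$.

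Finally $h_l\le h_{l-1}\le2^ph_l$, and $h_l/b_l\to0$ uniformly in $l\le L$. It suffices to check the latter at $l=0$ and $l=L$. There it follows from $h_0\to0$, $h_L=\tilde O(n^{-\kappa})$ and $\kappa>1/(p+1)$.

*Bias.* Put $E_l=F-\bar K_{h_l}*F$, so that $|E_l|\le Ch_l^{p-2m}$. Telescoping shows that, apart from sign, the conditional bias of $\hat\theta_m$ is

$$\int fE_L+\sum_{l=1}^L\int(1-u_l)f\,(E_{l-1}-E_l). \tag{A.6}$$

For integrable $g$, the symmetry of $K$ gives

$$\int g\,(F-\bar K_h*F)=\int(g-K_h*g)(F-K_h*F). \tag{A.7}$$

For $\mathcal F_0$, where $L=0$, it follows that the bias is $O(h_0^{2p-2m})=\tilde O(n^{-2(p-m)/(4m+1)})$.

For $\mathcal F$, the first term of (A.6) is $O(h_L^{p-2m})$. There are at most $2b_l^{-p-1}$ heavy intervals at level $l$, so the $b_l$-neighbourhood of the support of $(1-u_l)f$ has length $O(b_l^{-p})$. By (A.7), the $l$th summand in (A.6) is at most a constant times

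$$h_l^{2p-2m}b_l^{-p}=h_l^{p-2m}(h_l/b_l)^p .$$

The logarithm of this quantity is convex in $l$, so the quantity is at most $\max(h_0^{2p-2m},h_L^{p-2m})$. Since $L=O(\log n)$ and $(p-2m)\kappa\le2(p-m)/(4m+1)$, the bias is $\tilde O(n^{-(p-2m)\kappa})$.

*Variance and tails.* The Hölder bounds on $f$ and $u_lf$ give, uniformly,

$$\int H(x,y)f(y)dy=F(x)+o(1),\qquad\int H(x,y)f(x)dx=F(y)+o(1).$$

Where the $l$th term of $H$ is nonzero, (A.5) shows that $f(x)$ and $f(y)$ are both $O(b_l^p)$. The integral of its square against $f$, in either variable, is thus $O(b_l^ph_l^{-4m-1})=O(n/\log^3n)$. By Minkowski's inequality, the same integrals of $H^2$ are $O(n/\log n)$. Also $|H|\le Cn^{3/2}\log n$.

Symmetrize $H$ and take the Hoeffding decomposition. The linear part has bounded summands and variance $4n^{-1}\{\operatorname{var}F(X_1)+o(1)\}$. The degenerate part has variance $o(n^{-1})$.

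For its tails we use Giné, Latała and Zinn (2000, Section 3), with the decoupling theorem of de la Peña and Montgomery-Smith (1995). For a symmetric degenerate kernel $H^\circ$ and $t\ge1$, these give

$$\Big|\sum_{i\ne j}H^\circ(X_i,X_j)\Big|\le C\big\{n\|H^\circ\|_2\,t+n^{1/2}\sup_x\|H^\circ(x,\cdot)\|_2\,t^{3/2}+\|H^\circ\|_\infty t^2\big\}$$

with probability at least $1-Ce^{-t}$, the $L^2$ norms being taken under the sampling law. At $t=\log^2n$ the right side is $O(n^{3/2}\log^5n)$.

So, when the bound on $\gamma$ in the theorem is positive, $n^{1/2}|\hat\theta_m-\theta_m|$ exceeds $\log^6n$ with negligible probability. It is always bounded by a power of $n$. This proves (b), with $v_n=4\operatorname{var}F(X_1)+o(1)$. Theorems 3.2 and 3.3 now give all the positive assertions.

*Lower bound for $\mathcal F$.* We hide many narrow bumps among wider ones, each of the latter holding $O(1)$ observations. A close pair of observations could then have come from a bump of either kind.

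Suppose (c) holds with $\gamma>(p-2m)\kappa-\frac12$. Choose $\kappa'>\kappa$ with $0<(p-2m)\kappa'-\frac12<\gamma$, and put

$$b=n^{-1/(p+1)},\qquad h\sim n^{-\kappa'},\qquad B=n^{1/2}h^{p-2m}.$$

Then $h/b\to0$, $B\to0$ and $\tilde O(n^{-\gamma})=o(B)$.

Let $\zeta$ be a smooth density supported in $[-1,1]$ and positive on $[-\frac12,\frac12]$. A *bump of width $w$* is a translate of $aw^{p+1}\zeta_w$. Fix $a>0$ so small that any sum of disjoint bumps has Hölder constant at most $M/2$. Adjust $h$ so that $N_1=1/(ah^{p+1})$ is an integer.

Let $g$ be a sum of $N_0$ bumps of width $b$, where $N_0$ is Poisson with mean $n$. Let $g^{[1]}$ be a sum of $N_1$ bumps of width $h$. All centres are independent and uniform on $[0,T]$. Put $g^{[0]}=Eg^{[1]}$, and define random densities

$$f_j=(g+g^{[j]})/(1+aN_0/n),\qquad j=0,1.$$

Let $T\to\infty$ with $n$ fixed. The probability that any bumps overlap tends to zero, as do the Hölder constant of $g^{[0]}$ and the $L^2$ norm of its $m$th derivative. So both $f_j$ lie in $\mathcal F$ with probability tending to one. We omit terms that vanish in this limit. With $I=\int(\zeta^{(m)})^2$,

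$$\theta_m(f_j)=\frac{a^2Ib^{p-2m}N_0/n+j\,aIh^{p-2m}}{(1+aN_0/n)^2}.$$

Let $t$ be the value of $\theta_m(f_0)$ at $N_0=n$. Then $n^{1/2}\{\theta_m(f_0)-t\}\to0$ in probability. Also $n^{1/2}\{\theta_m(f_1)-\theta_m(f_0)\}$ is positive, and is asymptotic in probability to a positive multiple of $B$. By (c), the probabilities of $\{\hat\theta_n>t\}$ under the two mixtures differ by at least $cB$. We reach a contradiction by showing that the mixtures are $o(B)$ apart in total variation.

Replace the sample by a Poisson process of intensity $2n(g+g^{[j]})$. Except with probability $e^{-cn}$ this has at least $n$ points, and $n$ of them chosen at random form a sample from $f_j$. Reveal also which points come from the same bump, but not the width of that bump. Points from $g^{[0]}$ are reported as singletons. Revealing this can only increase the distance.

A cluster of $i$ points from a bump of width $w$, listed in random order, has density

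$$q_{w,i}(x_1,\dots,x_i)=T^{-1}\int_0^T\prod_{j\le i}\zeta_w(x_j-z)\,dz .$$

The clusters from $g$ form a Poisson process, with intensity $ne^{-2a}(2a)^iq_{b,i}/i!$ on clusters of size $i$. The singletons from $g^{[0]}$ have intensity $2nq_{h,1}$.

Each narrow bump is occupied with probability at most $\lambda=2a(h/b)^{p+1}$. The distance between a binomial law and the Poisson law with the same mean is at most the success probability (Barbour and Hall, 1984). So at cost $\lambda$ we may take the clusters from $g^{[1]}$ to be Poisson, with intensities $2ne^{-\lambda}\lambda^{i-1}q_{h,i}/i!$. This cost is $2aBn^{1/2}h^{2m+1}=o(B)$, because $(2m+1)\kappa>\frac12$.

We are left with two Poisson processes, with intensities $\nu_0$ and $\nu_1$ say. By coupling, their distance is at most

$$\int|\nu_1-\nu_0|\le Cn\lambda\le CB\,n^{3/2}h^{2m+1}. \tag{A.8}$$

By Pinsker's inequality, their squared distance is also at most $\int(\nu_1-\nu_0)^2/\nu_0$. Now $q_{h,i}\le C^iT^{-1}h^{1-i}$, while $q_{b,i}\ge c^iT^{-1}b^{1-i}$ on the support of $q_{h,i}$. Therefore

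$$\int\frac{(\nu_1-\nu_0)^2}{\nu_0}\le2n\lambda^2+n\sum_{i\ge2}C^i\Big(\frac{\lambda^2b}{h}\Big)^{i-1}\le Cn\Big(\frac hb\Big)^{2p+1}=CB^2\,\frac{h^{4m+1}}{b^{2p+1}}. \tag{A.9}$$

If $\kappa'>3/(4m+2)$, then (A.8) is $o(B)$. If $\kappa'>(2p+1)/\{(p+1)(4m+1)\}$, then (A.9) is $o(B^2)$. One of these holds since $\kappa'>\kappa$. This proves (i).

*Lower bound for $\mathcal F_0$.* Suppose (c) holds with $\gamma$ exceeding the bound in (ii). Take $h=n^{-\kappa'}$, where $\kappa'>1/(4m+1)$ and $0<2(p-m)\kappa'-\frac12<\gamma$. Put $B=n^{1/2}h^{2(p-m)}$.

Fix a smooth density $f_0$ supported in $[0,1]$ and equal to a positive constant on $[\frac14,\frac34]$. Let $M$ exceed twice its Hölder constant. Take a smooth nonzero $\omega$, supported in $[0,1]$, with integral zero. Inside $[\frac14,\frac34]$, add to $f_0$ a total of $\lfloor1/(2h)\rfloor$ disjoint translates of $ah^p\omega(\cdot/h)$, with independent random signs $\epsilon_i$.

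For small $a$ the result lies in $\mathcal F_0$. Whatever the signs, it increases $\theta_m$ by the same amount, of exact order $h^{2(p-m)}$. So by (c) the probability of $\{\hat\theta_n>\theta_m(f_0)\}$ increases by at least $cB$. But, with $\epsilon_i'$ an independent set of signs, the chi-squared divergence of the mixture from $f_0^n$ is

$$E\Big(1+ch^{2p+1}\sum_i\epsilon_i\epsilon_i'\Big)^n-1\le\exp(Cn^2h^{4p+1})-1=O(B^2nh^{4m+1})=o(B^2).$$

This contradiction proves (ii). ∎
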